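# Strong Junction Trees Are Necessary under Exponential Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Compiling an influence diagram into a strong junction tree is known to be wasteful for a risk-neutral decision maker. We show that it is essentially optimal, on every diagram, when the utility of the total payoff is exponential, however small the risk coefficient. After two simple preprocessing steps, the compilation finds exactly the variables that each decision may require. If the resulting tree has width $w$ and the variables have $q$ states, its cost $q^{w+1}$ cannot be reduced to $q^{o(w/\log w)}$ unless the exponential time hypothesis fails.

## 1 INTRODUCTION

Jensen, Jensen, and Dittmer (1994) solve an influence diagram by triangulating its moral graph in reverse temporal order and passing messages in a strong junction tree. The largest clique determines the cost. The triangulation also joins each decision to a set of past variables, which we call its *links*, and the optimal policy is a function of these.

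Later work found both the cliques and the sets of links to be too large. Nielsen and Jensen (1999) observed that a link may be irrelevant to its decision, and gave a finer criterion. Nilsson and Lauritzen (2000) used such a criterion to obtain smaller junction trees, and van Merwijk et al. (2022) proved it complete. Pralet et al. (2006) obtained exponential savings by reordering eliminations and treating the utility terms separately.

Much of this progress rests on the linearity of expectation, which the strong triangulation never uses. The triangulation remains valid when the utility of the total payoff is exponential, the standard model of a constant attitude to risk (Howard and Matheson, 1972). No other continuous increasing utility function qualifies, since under any other an unrelated payoff can change a choice (Pfanzagl, 1959). We ask whether the compilation is still wasteful in the exponential case.

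The answer is that only two savings matter: deleting variables that affect nothing, and interchanging eliminations that commute. After the first, every link is required (Theorem 1). After both, the exponent of the running time is optimal up to a logarithmic factor (Theorem 2). Both results hold for each individual diagram, for either attitude to risk, and for arbitrarily small payoffs.

Earlier hardness results for mixed maximization and summation concern specially built graphs (Park and Darwiche, 2004; Mauá et al., 2012). Lower bounds for all graphs of large width are known for constraint satisfaction (Marx, 2010), probabilistic inference (Chandrasekaran et al., 2008; Kwisthout et al., 2010), and quantified formulas (Chen and Dalmau, 2012). These rely on placing constraints or evidence at will. In our setting the probabilities are normalized, no evidence can be imposed, every observation is revealed to later decisions, and the utility factors are nearly constant. Our main task is to get around these restrictions.

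We build on the embedding theorem of Marx (2010). We also borrow two devices from the completeness proofs of Everitt et al. (2021) and van Merwijk et al. (2022): parities at observed common children, and fresh coordinates for overlapping paths.

## 2 INFLUENCE DIAGRAMS WITH EXPONENTIAL UTILITY

A *diagram* $G$ is an acyclic directed graph whose vertices are random variables, decisions $D_1,\dots,D_n$, and utility *terms*. The set $U$ of variables carries a temporal order

$$I_0\prec D_1\prec I_1\prec\cdots\prec D_n\prec I_n,$$

where the sets $I_k$ partition the random variables. We fix a total order $<$ extending $\prec$. Decisions have no parents, terms have no children, and each variable descending from a decision comes after it. All variables before a decision are known when it is made. The parents of a term form its *scope*, and a random variable together with its parents forms a *family*.

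A *model* specifies finite nonempty state spaces, conditional probabilities with product $\phi$, and a payoff $\psi_t$ on the scope of each term $t$. The decision maker maximizes the expectation of $\gamma^{-1}\exp(\gamma\sum_t\psi_t)$, where $\gamma\ne0$. Put

$$g_t=e^{\gamma\psi_t},\qquad g=\prod_t g_t,\qquad \tau=\operatorname{sign}\gamma .$$

We regard the positive potentials $g_t$ as the input. A model is *$\varepsilon$-mild* if all their values lie in $[1-\varepsilon,1+\varepsilon]$. This expresses that the payoffs are small compared with $1/|\gamma|$.

The operator $\mathsf M_V$ eliminates the variables of $V$, latest first. It sums over a random variable, and it *optimizes* over a decision, taking the maximum if $\tau=1$ and the minimum if $\tau=-1$. Let

$$Z=\mathsf M_U\,\phi g,\qquad \Phi_D=\mathsf M_{\{v\,:\,v>D\}}\,\phi g .$$

We call $Z$ the *value* of the model; the maximum expected utility is $Z/\gamma$.

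A *history* for $D$ is a configuration $h$ of the earlier variables that has positive probability. Equivalently, $\Phi_D(h,\cdot)>0$. The optimal actions at $h$ are those optimizing $\Phi_D(h,\cdot)$. A model *requires $X$ for $D$* if two histories that differ only in $X$ have no optimal action in common.

We shall often use the following rule. Let $V$ be the disjoint union of $V_1$ and $V_2$, and let $f_1,f_2\ge0$ be independent of $V_2$ and $V_1$, respectively. Then

$$\mathsf M_V(f_1f_2)=(\mathsf M_{V_1}f_1)(\mathsf M_{V_2}f_2).\tag{1}$$

This holds because a nonnegative factor can be moved through each single elimination. The rule also applies to the coordinates of variables whose state spaces are products.

As a running example, take independent random variables $X_1,\dots,X_k,A$ and one decision $D$. The $X_i$ are observed before $D$, and $A$ is never observed. The scopes are $\{A,D\}$ and the $k$ sets $\{X_i,A\}$. A risk-neutral decision maker ignores every $X_i$ and solves the problem in $O(kq^2)$ operations.

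## 3 COMPILATION

The moral graph $H$ has vertex set $U$, and two variables are adjacent if they share a family or a scope. For a variable $v$, let $K(v)$ be the component of $v$ in the subgraph induced by $\{u:u\ge v\}$. Let $N(v)$ be the set of neighbors of $K(v)$ outside it. All members of $N(v)$ come before $v$, and they are the neighbors of $v$ at the moment of its elimination. In particular, $N(D)$ is the set of links of a decision $D$.

Applying (1) to the potentials that meet $K(D)$ and those that do not, we get

$$\Phi_D(h,d)=f_D(h_{N(D)},d)\,f'_D(h),\qquad f_D,f'_D\ge 0.\tag{2}$$

Thus the optimal actions depend on the links alone.

### 3.1 IDLE VARIABLES

A random variable is *idle* if it has no children (variables or terms) and is a link of no decision.

**Lemma 1** *Deleting an idle variable $Y$ changes neither the value nor the optimal actions.*

*Proof:* Let $D>Y$. The family of $Y$ does not meet $K(D)$, since otherwise $Y\in N(D)$. Hence $K(D)$ and $f_D$ are unchanged by the deletion. The decisions after $Y$ therefore have the same optimal actions in both diagrams, and these do not depend on $Y$. Once optimal policies ignoring $Y$ are substituted, $Y$ occurs only in its own conditional probability, which sums to one. So $Z$, and $\Phi_D$ for $D<Y$, are unchanged as well. ∎

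We delete idle variables until none remain, and call the result *reduced*. From now on, $G$ is reduced.

### 3.2 BLOCKS AND WIDTH

The second step exploits commuting eliminations, in the manner of Pralet et al. (2006) and Abo Khamis et al. (2016).

The components of $K(v)\setminus\{v\}$ are sets of the form $K(u)$. Placing these $u$ directly below $v$ gives the usual elimination forest (Liu, 1990). A *block* is a maximal connected part of this forest whose variables have the same type, random or decision. The blocks again form a forest, in which the types alternate.

For a block $L$ with top variable $v$, put $K(L)=K(v)$ and $N(L)=N(v)$. The set $K(L)$ consists of $L$ and the sets $K(L')$ of its child blocks $L'$. These sets are pairwise nonadjacent, and $N(L')\subseteq L\cup N(L)$.

Let $H_L$ be the graph on $L$ in which two variables are adjacent if they are adjacent in $H$ or belong to $N(L')$ for a common child block $L'$. It is connected, because $K(L)$ is.

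By (1), $Z$ can be computed from the leaves of the elimination forest to its roots. Within a block all operators are of one kind, so (1) lets us gather them and apply them in any order. Hence every elimination order that treats each block after the blocks below it yields $Z$. Its reverse is again a temporal order in which decisions precede their descendants, and its cliques form a strong junction tree for that order.

The *width* $w$ of $G$ is the size of the largest clique minus one, minimized over these elimination orders. It is at most the width obtained from $<$ itself. For a fixed diagram, $Z$ is computed in $O(q^{w+1})$ arithmetic operations.

The *core graphs* of $G$ are the following, for each block $L$:

- the graph $H_L$;
- the complete graph on those members of $N(L)$ whose type is opposite to that of $L$.

All vertices of a core graph have the same type.

**Lemma 2** *Some core graph has treewidth at least $(w-2)/3$.*

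*Proof:* Suppose all core graphs have treewidth at most $k$. Then $N(L)$ has at most $k+1$ members of type opposite to $L$. Its other members cannot lie in the parent block $L^*$, so they lie in $N(L^*)$ and have type opposite to $L^*$. Thus $|N(L)|\le2k+2$. If we eliminate each block in an optimal order for $H_L$, every variable has at most $k+|N(L)|\le3k+2$ neighbors when it is eliminated. ∎

The example is reduced, and all $X_i$ are links of $D$. Its blocks are $\{X_1,\dots,X_k\}$, $\{D\}$, and $\{A\}$, and $w=k+1$.

## 4 CONSTRUCTION OF MODELS

We now show how a model can imitate a utility factor on a decision and one of its links, even though no scope contains both. It is convenient to work first in the diagram $G^+$ that has an *added term* $t_E$ with scope $N(E)$ for every decision $E$. The added terms are removed in Section 4.2. The symbols $H$, $K$, and $N$ always refer to $G$.

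### 4.1 CHAINS AND CHANNELS

Put $\ell=2|U|$. Let $D$ be a decision and $Y<D$. A *chain* from $Y$ to $D$ consists of:

- *joints* $Y=v_0,v_1,\dots,v_p=D$, where $1\le p\le\ell$ and $v_1,\dots,v_{p-1}$ are random variables after $D$;
- *meeting points* $c_1,\dots,c_p$, each of which is a variable before $D$, an original term, or an added term $t_E$ with $E>D$;
- for each $i$, directed paths in $G^+$ from $v_{i-1}$ and from $v_i$ to $c_i$, whose inner vertices come after $D$.

The paths may overlap. The path from $Y$ is trivial if $c_1=Y$.

**Lemma 3** *If $Y\in N(D)$, there is a chain from $Y$ to $D$. If $Y<D$ and $Y,D\in N(v)$ for a random variable $v$, there is one with $p\ge2$.*

*Proof:* Consider a path in $H$ whose ends come before all decisions in its interior. We can bypass these decisions as follows. Let $E$ be the earliest of them. The maximal stretch around $E$ of vertices $\ge E$ lies in $K(E)$, so the two vertices flanking it lie in $N(E)$, the scope of $t_E$. Delete the stretch. The two remaining subpaths satisfy the same hypothesis, and we repeat the operation on them.

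For the first claim, apply this to a path from $Y$ to $D$ through $K(D)$. For the second, apply it to paths from $Y$ to $v$ and from $v$ to $D$ through $K(v)$, and concatenate the results. The surviving vertices are the joints. In the second case they include $v$.

Two consecutive joints share either the scope of a permitted term, which serves as their meeting point, or the family of a random variable $C$. In the latter case it suffices to find a directed path from $C$ to a permitted meeting point, since each of the two joints is $C$ or a parent of $C$. Starting at $C$, follow arcs of $G$ until first reaching a variable before $D$, a term, or a childless variable $C'>D$. As $C'$ is not idle, it belongs to $N(E)$ for some $E>C'$, and we continue to $t_E$. ∎

**Lemma 4** *Let a model, a chain from $Y$ to $D$, and a number $\zeta\in(0,\frac12]$ be given, together with functions $s(Y)\in[0,\zeta^\ell]$ and $\beta(D)\in[0,1]$. We can add binary coordinates to the variables, and multiply the terms among the meeting points by factors within $\zeta$ of $1$, so that $\Phi_D$ becomes*

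$$\Phi'_D=2^{-r}\bigl(1+\xi\,o_1\cdots o_r\,s(Y)\beta(D)\bigr)\,\Phi_D .\tag{3}$$

*Here $\xi=\pm1$ is the new coordinate of $D$, and $o_1,\dots,o_r=\pm1$ are the new coordinates before $D$. This remains true if $g$ is an arbitrary positive function of the old variables.*

*Proof:* Let $r$ of the meeting points be variables. The joints emit numbers $z_0,\dots,z_p\in[-1,1]$, where

$$z_0=s(Y)/\zeta^{p-r},\qquad z_p=\xi\,\beta(D),$$

and every other $z_i$ is a fresh uniform $\pm1$ coordinate of $v_i$. Each inner vertex of each path receives a fresh $\pm1$ coordinate, whose conditional mean is the number emitted by its predecessor. It emits this coordinate.

Let $x$ and $x'$ be the two numbers arriving at $c_i$, with $x=z_0$ for a trivial path. If $c_i$ is a term, multiply it by $1+\zeta xx'$. If $c_i$ is a variable, it has a parent and is therefore random. Give it a fresh coordinate $o=\pm1$ with probability $(1+oxx')/2$.

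Each new conditional probability depends only on the parents of its variable and on that variable's old state, so we have a model. The product $\kappa$ of all new probabilities and factors depends on the old states only through $Y$ and $D$. By (1), $\Phi'_D$ equals $\Phi_D$ times the sum of $\kappa$ over the new coordinates after $D$.

Write $e_i$ for $\zeta$ or $o$, according to the kind of $c_i$. Given the joints, the paths are independent and preserve means. The sum is therefore

$$2^{-r}\;\mathbb E_{z_1,\dots,z_{p-1}}\prod_{i=1}^p(1+e_iz_{i-1}z_i)=2^{-r}\Bigl(1+z_0z_p\prod_{i=1}^pe_i\Bigr).$$

This is the series rule for an Ising chain: in the expanded product, every monomial except the empty and the full one contains some inner $z_i$ exactly once. Substituting $z_0$ and $z_p$ gives (3). ∎

We call this construction a *channel of strength $\zeta$*. Optimizing (3) over $\xi$ gives $2^{-r}\Phi_D$ times

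$$1+\tau\,s(Y)\beta(D),\tag{4}$$

whatever the values of the $o_i$. Summing over the $o_i$ later cancels $2^{-r}$. So the channel has exactly the effect of the factor (4) on the value, and on the optimal choices among the old actions of $D$ and of all earlier decisions. The histories of these decisions are the old ones with arbitrary $o_i$ appended. Several factors of the form (4) can be replaced by channels one after another.

A factor on a term is *simple* if it has the form $F(Y,\nu(Y'))$, where $Y$ and $Y'$ belong to the scope and $\nu$ takes values in $\{1,2,3\}$. We allow $Y=Y'$. The factors $1+\zeta xx'$ created by a channel are simple if $p\ge2$ or if $\beta$ takes only the values $0$ and $1$, because one of $x,x'$ then lies in $\{-1,0,1\}$.

In the example, a channel from $X_i$ to $D$ has joints $X_i,A,D$. It places a bet of $X_i$ and a bet of $D$ on the same hidden coin. A risk-averse decision maker chooses $\xi$ so as to hedge.

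### 4.2 REMOVAL OF THE ADDED TERMS

**Lemma 5** *For every $\varepsilon>0$ and every integer $P$ there is a rational $\eta\in(0,\frac12]$, depending only on $G$, $P$, and $\varepsilon$, with the following property. Take a model on $G^+$ with value $Z$, in which each term is a product of at most $P$ factors within $\eta$ of $1$, those on added terms being simple. Then there is an $\varepsilon$-mild model on $G$ with value $cZ$, $c>0$, such that:*

*(a) the state spaces grow by a bounded factor, and $c$ and each table entry are obtained by a bounded number of arithmetic operations, the bounds depending only on $G$, $P$, and $\varepsilon$;*

*(b) if the given model requires $X$ for $D$ and has no factors on the terms $t_E$ with $E\le D$, then the new model requires $X$ for $D$.*

*Proof:* We remove $t_{D_1},\dots,t_{D_n}$ in this order. For $E=D_k$ we use channels of a strength $\zeta_k$, chosen below. Put $\theta=\zeta_k^\ell$, and let $F(Y,\nu(Y'))$ be a factor on $t_E$ with $|F-1|\le\theta/4$. (We set $F=1$ on argument pairs that cannot occur.)

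For $j=1,2,3$, define $A_j(Y)$ and $B_j(Y')$ by

$$1+\tau A_j(Y)=(1+\tau\theta/2)\,F(Y,j),\qquad
B_j(Y')=\begin{cases}0&\text{if }\nu(Y')=j,\\ \theta&\text{otherwise.}\end{cases}$$

Both take values in $[0,\theta]$. Give $E$ three new coordinates $b_j\in\{0,1\}$, and replace $F$ by

$$\prod_{j=1}^3\bigl(1+\tau A_j(Y)\,b_j\bigr)\bigl(1+\tau B_j(Y')(1-b_j)\bigr).\tag{5}$$

The $b_j$ occur nowhere else, and $Y,Y'<E$. Optimizing over the $b_j$ turns (5) into

$$\prod_{j=1}^3\bigl(1+\tau\max(A_j,B_j)\bigr)=(1+\tau\theta)^2(1+\tau\theta/2)\,F(Y,\nu(Y')),$$

which is a constant multiple of the original factor.

Since $Y,Y'\in N(E)$, Lemmas 3 and 4 let us replace the six factors of (5) by channels. Their functions $\beta$ take only the values $0$ and $1$, so the factors they create are simple. These lie on original terms or on added terms of decisions after $E$. The process therefore ends with a model on $G$.

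The number of factors ever placed on a term is bounded by some $P'$ that depends only on $G$ and $P$. Choose a rational $\zeta_n\in(0,\frac12]$ with $(1+\zeta_n)^{P'}\le1+\varepsilon$, and put

$$\zeta_{k-1}=\zeta_k^\ell/4,\qquad \eta=\zeta_0 .$$

A factor on $t_{D_k}$ is either given or created for an earlier decision, so it is within $\zeta_{k-1}=\theta/4$ of $1$, as we assumed. The final model is $\varepsilon$-mild, and (a) follows from the construction.

In case (b), only decisions after $D$ receive new coordinates. Each step then multiplies $\Phi_D$ by a positive constant and appends coordinates on which $\Phi_D$ does not depend. We give these coordinates the same values in the two histories that witness the requirement. ∎

## 5 NECESSITY OF THE LINKS

**Theorem 1** *Let $G$ be reduced, let $D$ be a decision, and let $X<D$. For either sign $\tau$ and every $\varepsilon>0$, some $\varepsilon$-mild model requires $X$ for $D$ if and only if $X$ is a link of $D$.*

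*Proof:* By (2), only links can be required. Conversely, let $X\in N(D)$. Give $X$ and $D$ the states $0$ and $1$, with $X$ uniform if it is random, and give every other variable one state. Take $\eta$ from Lemma 5 for $P=2\ell$. Use two channels of strength $\eta$ to imitate the factors

$$1+\tau\eta^\ell\,[X=j]\,[D=j],\qquad j=0,1,$$

where brackets denote indicators. At every history, the optimal actions have $D=X$ in the original coordinates. Changing the original coordinate of $X$ gives another history, so this model on $G^+$ requires $X$ for $D$. Now apply Lemma 5(b). ∎

By Lemma 1, this also settles which variables can be required in a diagram that is not reduced: they are the links that remain after reduction. In the example, every $X_i$ can be required for $D$.

## 6 NECESSITY OF THE WIDTH

An *agreement problem* on a graph $J$ gives each vertex $u$ a nonempty domain of size at most $q$. Each edge $uv$ carries a constraint $\pi_{uv}(y_u)=\pi_{vu}(y_v)$, where the maps $\pi$ take values in $\{1,\dots,q\}$. The question is whether some assignment $y$ satisfies all constraints. We shall encode such problems on any core graph.

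### 6.1 REWARDING A CORRECT CLAIM

Call a pair $Y<D$, with $D$ a decision, *close* if its members share an original scope or belong to $N(v)$ for a common random variable $v$. A close pair has either a chain whose only meeting point is an original term or, by Lemma 3, a chain with $p\ge2$. Hence factors (4) on a close pair, with arbitrary $\beta$, can be imitated using only simple factors on added terms.

If $Y<D$ are adjacent in $H$, they are close. Indeed, unless they share a scope, they share the family of a child $C>D$ of $D$, and then both belong to $N(C)$. This has two consequences for a block $L$ of decisions:

- Every edge of $H_L$ is a close pair.
- Every $Y\in N(L)$ is close to some member of $L$. For $Y$ is adjacent to $L$ or belongs to $N(L')$ for a child block $L'$, and $N(L')$ meets $L$.

**Lemma 6** *There is an absolute constant $\mu_0>0$ with the following property. Let $x(Y)$ take values in a set of $q$ labels, and let the claim $a(D)$ be a label or the symbol $*$. For rational $0<\mu\le\mu_0/q^2$, there is a product $F$ of three rational factors of the form (4), with $s\le4\mu$, such that $F=F_0:=1+3\tau\mu$ if $a=x$ or $a=*$, and otherwise*

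$$\tau\log(F_0/F)\ge\mu/(2q^2).$$

*Proof:* We use the quadratic scoring rule (Brier, 1950). Identify the labels with $1/q,2/q,\dots,1$, and put

$$F=\bigl(1+\tau\mu\,x(2-x)\,a\bigr)\bigl(1+\tau\mu\,(1-x^2)(1-a)\bigr)\bigl(1+4\tau\mu\,\beta(a)\bigr).$$

For $a=*$, replace both weights $a$ and $1-a$ by $0$, and let $\beta(*)=3/4$. For a label $a$, the logarithm of the product of the first two factors is

$$\tau\mu\bigl(1-a+a^2-(x-a)^2\bigr)+O(\mu^2).$$

Choose $\beta(a)$ so that $F=F_0$ exactly when $x$ is set to $a$. This number is rational, and $4\beta(a)=2+a-a^2+O(\mu)$, so it lies in $[0,1]$. Then $\tau\log(F_0/F)=\mu(x-a)^2+O(\mu^2)$, with an absolute constant in the error term. ∎

We call $F$ a *matching factor* and $\tau\log(F_0/F)$ its *loss*. For either sign $\tau$, the decision maker prefers a smaller total loss.

### 6.2 ENCODING AN AGREEMENT PROBLEM

**Lemma 7** *Fix $G$, $\tau$, $\varepsilon$, and a core graph $J$. An agreement problem on $J$ can be decided from the value of one $\varepsilon$-mild model on $G$, with $O(q^2)$ states per variable and rational entries of $O(\log q)$ bits. Computing an entry, and reading off the answer, take time $O(q^{C})$ for an absolute constant $C$.*

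*Proof:* We describe a model on $G^+$ with additional factors (4) on close pairs. Variables not mentioned have one state. The number of factors is bounded in terms of $G$, so $P$ and $\eta$ in Lemma 5 can be fixed beforehand. We take the parameters $\mu$ and $\delta$ below small enough that $\delta\le\eta$ and every $s$ is at most $\eta^\ell$. Channels of strength $\eta$, followed by Lemma 5, then give an $\varepsilon$-mild model on $G$ whose value is a known multiple of the value described.

*Case 1: the vertices of $J$ are decisions.* Every edge of $J$ is a close pair. For $J=H_L$ this was shown above. For a complete core graph, all vertices lie in $N(L)$ for a random block $L$.

Give each vertex its domain as state space. On each edge, put a matching factor that compares the two sides of the constraint. If $J$ has $m$ edges, the value is $F_0^m$ precisely when a solution exists.

*Case 2: the vertices of $J$ are random.* Give them independent uniform values $y_u$ from their domains. There is a collection $\mathcal L$ of decision blocks such that each edge of $J$ is an edge of $H$ or lies within $N(L')$ for some $L'\in\mathcal L$. For $J=H_L$ we take the child blocks of $L$, and for the complete core graph of $L$ we take $L$ itself. Discard any $L'$ for which $N(L')$ contains no edge of $J$.

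Let $\delta=1/R$ for a large integer $R$. We arrange for the constraints to be checked by factors $1-\tau\delta\chi$, where $\chi(y)\in\{0,1\}$ indicates success.

First consider an edge $e$ of $J$ that belongs to $H$, and let $\chi_e$ indicate that its constraint holds. If $e$ lies in a scope, put $1-\tau\delta\chi_e$ on that term. Otherwise $e$ lies in the family of a random variable, which records $\chi_e$ in a new coordinate. Since $G$ is reduced, a directed path leads from this variable to a term of $G^+$. Copy the bit along the path, and put the same factor on that term. This factor is simple.

Next consider $L'\in\mathcal L$. All its decisions receive the same state space. It consists of a state *pass* and all triples $(uv,a,b)$, where $uv$ is an edge of $J$ within $N(L')$ and the values $y_u=a$, $y_v=b$ violate its constraint. There are at most $q_1=|U|^2q^2+1$ states. We introduce three kinds of factors, using Lemma 6 with $q_1$ labels.

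1. On each edge of $H_{L'}$, a matching factor compares the states of the two decisions.
2. Each vertex $Y$ of $J$ in $N(L')$ is paired with a close decision in $L'$, and a matching factor compares $y_Y$ with a claim. The state $(uv,a,b)$ claims $a$ about $u$, claims $b$ about $v$, and claims $*$ about the other vertices. The state *pass* always claims $*$.
3. On one of these close pairs we put the factor (4) with $s=\delta/(1-\tau\delta)$ and $\beta=[\text{state}\ne\textit{pass}]$. Relative to the other states, passing multiplies $g$ by $1-\tau\delta$, a positive loss of at most $2\delta$.

Choose $R$ so that $2\delta<\mu/(2q_1^2)$. Any failed match is then worse than having all decisions pass. Since $H_{L'}$ is connected, all matches succeed only if all decisions pass or all name the same violation, and that violation actually occurs.

The variables of $N(L')$ are observed before every decision of $L'$, and these decisions affect no other factor. So it is optimal to name a violation when there is one, and to pass otherwise. Up to a known constant, the block contributes $1-\tau\delta\chi_{L'}$, where $\chi_{L'}$ indicates that all constraints within $N(L')$ hold.

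Let $\chi_1,\dots,\chi_m$ be all the indicators introduced, and let $\Omega$ be the set of assignments. The value is a known multiple of the integer

$$\sum_{y\in\Omega}\prod_{i=1}^m\bigl(R-\tau\chi_i(y)\bigr).$$

Modulo $R$, this is $(-\tau)^m$ times the number of solutions. Taking $R>|\Omega|$ decides the problem.

All conditions on $\mu$ and $R$ can be met with integers $1/\mu=O(q^4)$ and $R=O(q^{|U|+8})$. The remaining claims follow from Lemma 5(a). ∎

### 6.3 THE LOWER BOUND

The exponential time hypothesis (ETH) implies that, for some $\sigma>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\sigma m})$ (Impagliazzo et al., 2001).

Let $J^{(r)}$ be obtained from $J$ by replacing each vertex by an $r$-clique and each edge by a complete bipartite graph. We use the following result.

**Embedding theorem** (Marx, 2010). *There is an absolute constant $c_0$ with the following property. Fix a graph $J$ of treewidth at least $k\ge2$. For all sufficiently large $M$, every graph with $M$ edges and no isolated vertices is a minor of $J^{(r)}$, where $r=\lceil c_0M\log k/k\rceil$. The minor can be found in time polynomial in $M$.*

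**Theorem 2** *Assume ETH. There are constants $\alpha>0$ and $w_0$ such that the following holds for every reduced diagram of width $w\ge w_0$, either sign $\tau$, and every $\varepsilon>0$. No algorithm computes, in time*

$$O\bigl(q^{\,\alpha w/\log w}\bigr),$$

*the value of all $\varepsilon$-mild models with at most $q$ states per variable and rational entries of $O(\log q)$ bits. The algorithm and the implied constants may depend on the diagram and on $\varepsilon$, and the algorithm has random access to the tables.*

*Proof:* By Lemma 2, some core graph $J$ has treewidth at least $(w-2)/3$. Given a 3-CNF formula with $m$ clauses, embed its variable–clause incidence graph in $J^{(r)}$, where $r=O(m\log w/w)$ for large $m$. Each vertex of $J$ then hosts at most $r$ Boolean variables and clauses. The hosts of any one of these form a connected set, and the hosts of a clause meet or are adjacent to those of each of its variables.

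Let $S_u$ consist of the Boolean variables that are hosted at $u$ or occur in a clause hosted at $u$. Then $|S_u|\le3r$, and for each Boolean variable $x$ the set $\{u:x\in S_u\}$ is connected.

Let the domain of $u$ be the assignments to $S_u$ that satisfy the clauses hosted there. If a domain is empty, the formula is unsatisfiable. Otherwise, let each edge $uv$ demand agreement on $S_u\cap S_v$. This agreement problem has domains of size at most $q=2^{3r}$. By the connectedness just noted, it has a solution exactly when the formula is satisfiable.

Run the supposed algorithm on the model of Lemma 7, computing table entries on demand. Apart from polynomial factors in $m$, this decides the formula in time

$$O\bigl(q^{\,2\alpha w/\log w+C}\bigr)=O\bigl(2^{\,C'(\alpha+\log w/w)\,m}\bigr),$$

where $C'$ is absolute. For small $\alpha$ and large $w_0$, this contradicts ETH. ∎

**Corollary** *Assume ETH, and fix $\tau$ and $\varepsilon$. Consider any class of diagrams with families and scopes of bounded size. The value of rational $\varepsilon$-mild models on this class is computable in polynomial time if and only if the reduced diagrams have bounded width.*

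*Proof:* The last variable eliminated from $K(L)$ has neighbor set $N(L)$, and $H_L$ is a subgraph of the triangulation. So both $|N(L)|$ and the treewidth of $H_L$ are at most $w$. If $w$ is bounded, optimal orders for the graphs $H_L$ can be found in polynomial time (Bodlaender, 1996), and they give an elimination order of width at most $2w$. After clearing denominators, all intermediate numbers have polynomial length.

Conversely, on each fixed diagram of the class, a polynomial algorithm runs in time $O(q^{C''})$ on the models of Theorem 2, with one constant $C''$ for the whole class. Models on the reduced diagram extend to the original one by giving the deleted variables one state. Theorem 2 therefore bounds $w$. ∎

The example has a tree as its moral graph and takes $O(kq^2)$ operations under risk neutrality. Under ETH, any nonzero risk coefficient raises the exponent to $\Omega(k/\log k)$.

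## 7 CONCLUSION

We have shown that the strong triangulation describes the true structure of a decision problem with exponential utility. Once idle variables are deleted, its links are exactly the variables that a policy may require. Once commuting eliminations are also reordered, its width determines the exponent of exact solution up to a logarithmic factor. Under ETH, any graphical method that lowers the exponent by more than this must rely on risk neutrality.

The logarithmic factor enters only through the embedding theorem. By Lemmas 2 and 7, a better lower bound for agreement problems would carry over directly.

Our lower bound concerns exact values and growing state spaces. We have not determined the cost of approximating the value of mild models, nor the cost of solving a given diagram when all variables are binary.

### References

Abo Khamis, M., Ngo, H. Q., and Rudra, A. (2016). FAQ: Questions asked frequently. *Proc. PODS*.

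Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.

Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78.

Chandrasekaran, V., Srebro, N., and Harsha, P. (2008). Complexity of inference in graphical models. *Proc. UAI*.

Chen, H., and Dalmau, V. (2012). Decomposing quantified conjunctive (or disjunctive) formulas. *Proc. LICS*.

Everitt, T., Carey, R., Langlois, E., Ortega, P. A., and Legg, S. (2021). Agent incentives: A causal perspective. *Proc. AAAI*.

Howard, R. A., and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science* 18.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

Jensen, F., Jensen, F. V., and Dittmer, S. L. (1994). From influence diagrams to junction trees. *Proc. UAI*. arXiv:1302.6824.

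Kwisthout, J., Bodlaender, H. L., and van der Gaag, L. C. (2010). The necessity of bounded treewidth for efficient inference in Bayesian networks. *Proc. ECAI*.

Liu, J. W. H. (1990). The role of elimination trees in sparse factorization. *SIAM J. Matrix Anal. Appl.* 11.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing* 6.

Mauá, D. D., de Campos, C. P., and Zaffalon, M. (2012). Solving limited memory influence diagrams. *J. Artif. Intell. Res.* 44.

Nielsen, T. D., and Jensen, F. V. (1999). Welldefined decision scenarios. *Proc. UAI*. arXiv:1301.6729.

Nilsson, D., and Lauritzen, S. L. (2000). Evaluating influence diagrams using LIMIDs. *Proc. UAI*. arXiv:1301.3881.

Park, J. D., and Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *J. Artif. Intell. Res.* 21.

Pfanzagl, J. (1959). A general theory of measurement: Applications to utility. *Naval Res. Logist. Quart.* 6.

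Pralet, C., Schiex, T., and Verfaillie, G. (2006). From influence diagrams to multi-operator cluster DAGs. *Proc. UAI*. arXiv:1206.6844.

van Merwijk, C., Carey, R., and Everitt, T. (2022). A complete criterion for value of information in soluble influence diagrams. *Proc. AAAI*. arXiv:2202.11629.
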